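\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Risk of Global Network Estimation\\ from a Local View in Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

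\begin{document}
\maketitle

\begin{abstract}
An individual who knows only the ties of their friends sees a small and usually unrepresentative part of a social network. Wang, Han, Wu and Wang showed that a logistic latent space model can be fitted from such a view, with an error bound that contains a bias due to neighborhood imbalance. We determine the optimal error. A convex estimator improves their bounds on their whole parameter space and needs no initial value. At edge density $\rho$, the bound on the mean squared error of the log-odds falls from at best $(n\rho^5)^{-1}$ to $(n\rho^2)^{-1}$, the required density falls from $n^{-1/7}$ to $n^{-1/2}$, and the bias term disappears. For bounded parameters and fixed latent dimension, we then find the local minimax risk with its exact constant and give an estimator that attains it. The formula shows that imbalance acts only through the variance. It extends to views of any fixed depth $L$, where the threshold for consistent estimation lies at expected degree $n^{1/L}$.
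\end{abstract}

\section{Introduction}

Latent space models give each node of a network an unobserved position and let the positions govern the probability of each tie \cite{HRH}. When all ties are recorded, their estimation is well understood. Error bounds are available for convex and nonconvex likelihood methods \cite{MMY}, and the maximum likelihood estimate of a node's parameters is asymptotically normal, with covariance given by that node's inverse Fisher information \cite{Li,TSH}.

A member of the network knows much less. Most pairs of nodes are hidden, and the visible pairs are selected by the member's own friendships. Since friends tend to be similar, the selection is systematic. This paper asks how accurately the whole model can be estimated from one such view, and how much of the loss is due to the selection.

\subsection{Related work and preview of contributions}

Han et al.\ \cite{Han} introduced the individual-centered partial information framework for block models. The closest work to ours is that of Wang, Han, Wu and Wang \cite{W}, who fit a latent space model with a covariate by projected gradient descent. Given a good initial value, their main result (Theorem~3) bounds the error in the log-odds matrix by
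\begin{equation}\label{eq:old}
\|\widehat\Theta-\Theta\|_\F^2\le Ck^2p_S^{-4}\bigl(\psi_n^2+e^{M_1}\mathcal U_S^2\bigr),
\end{equation}
under regularity assumptions and the condition
\begin{equation}\label{eq:oldcond}
p_S^{5/2}e^{(-3M_1+M_2)/2}\min\bigl\{\sqrt{ne^{M_1-M_2}k}/\mathcal U_S,\,1\bigr\}\ge C_1k^{7/2}n^{-1/2}.
\end{equation}
Here $k$ is the latent dimension, the log-odds lie in $[-M_1,-M_2]$, and $p_S$ is the expected fraction of nodes adjacent to the individual. The quantity $\psi_n^2=e^{2M_1}nk\max\{e^{-M_2},n^{-1}\log n\}$ is the full-network rate, and $\mathcal U_S$ measures imbalance. If all edge probabilities have order $\rho$, then \eqref{eq:oldcond} requires $\rho\gtrsim n^{-1/7}$ and \eqref{eq:old} is at best of order $n/\rho^5$. No lower bound is given in \cite{W}.

A missing block also arises in structured matrix completion \cite{CCZ} and in egocentric sampling, where low-rank probability matrices \cite{WLZ,CL} and nonparametric models \cite{SZ} have been studied. For linear panels with a missing block, Yan and Wainwright \cite{YW} prove instance optimality through a Bayesian Cram\'er--Rao bound. In our problem the low-rank structure is on the logit scale and is mixed with a covariate, and the number of observed edges per node may diverge arbitrarily slowly. Our contributions are the following.
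\begin{itemize}
\item We give a convex estimator whose error bounds improve those of \cite{W} under the hypotheses of that paper and have no additive imbalance term (Theorem~\ref{thm:rate}, Corollary~\ref{cor:compare}).
\item For bounded parameters, we identify the local minimax risk given the neighborhood, including its constant, and attain it (Theorem~\ref{thm:exact}). No logarithmic factor is lost in the risk or in the conditions.
\item For random neighborhoods, we obtain the exact risk and the consistency threshold at every fixed depth (Theorem~\ref{thm:random}). Depths above two were left for future work in \cite{W}.
\end{itemize}

Several tools are borrowed. The penalized likelihood follows \cite{MMY,NW}, and degree trimming follows \cite{LLV}. The completion step is a regularized Schur complement \cite{CCZ} with weights like those of \cite{SDID}. Nodewise logistic refitting after a nuclear norm fit appears in \cite{MSZ}, and the lower bound uses the van Trees inequality \cite{GL} as in \cite{YW}. The main technical work is a correction step that removes the first-order effect of the pilot estimate, without sample splitting or uniform control of individual nodes.

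\subsection{Outline of the paper}

Section~\ref{sec:setup} describes the observations and the model, and Section~\ref{sec:est} defines the estimators. The results are stated in Section~\ref{sec:theory}, first for a given neighborhood and then for a random one. Section~\ref{sec:disc} discusses their scope. The Supplementary Materials contain all proofs.

\section{Problem setup}\label{sec:setup}

\subsection{The local view of an individual}

Let $A$ be the adjacency matrix of an undirected graph on $[n]$. The view of node 1 at depth $L$ consists of all $A_{ij}$ such that $i$ or $j$ is within distance $L-1$ of node 1. We take $L=2$ until Section~\ref{sec:random}. Let $\cS$ consist of node 1 and its neighbors, and put $m=|\cS|$ and $r_S=m/n$. For a square matrix $M$, let $S(M)$ be $M$ with the entries in $\cS^c\times\cS^c$ set to zero. The view is then $S(A)$.

Write $\bar B$ for $S(A)$ with its first row and column set to zero. Our estimators use the network only through $\cS$ and $\bar B$. The conditional results hold for any set $\cS\ni1$ given which the observed entries of $\bar B$ are independent and have their model probabilities.

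\subsection{The latent space model with a covariate}

The edges are independent, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$, where
\[
P_{ij}=\sigma(\Theta_{ij}),\qquad \Theta=\Lambda+\beta X,\qquad \Lambda=\alpha1_n^\top+1_n\alpha^\top+ZZ^\top .
\]
Here $\sigma(x)=1/(1+e^{-x})$, the matrix $Z\in\R^{n\times k}$ has rows $z_i$, and $X$ is known and symmetric with zero diagonal. We define $P_{ii}$ by the same formula, although there are no loops. Throughout,
\begin{equation}\label{eq:class}
|\Theta_{ij}|\le M_1\ \text{ for all } i,j,\qquad \Theta_{ij}\le-M_2\ \text{ for } i\ne j.
\end{equation}
This class contains the parameter space of \cite{W}. With $J_n=I-1_n1_n^\top/n$, the Gram matrix of the centered positions is $G=J_n\Lambda J_n$. Let $W$ be the matrix with rows $w_i=(1,z_i)\in\R^{k+1}$.

\subsection{Notation}

Put $\cV_1=\cS$, $\cV_2=[n]$ and $n_\ell=|\cV_\ell|$. For $\ell=1,2$, let $M_{[\ell]}$ be the $\cV_\ell\times\cS$ submatrix of $M$. A subscript $S$ on a vector or a matrix selects the rows in $\cS$. The Frobenius, operator and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$, and $\sigma_k(\cdot)$ is the $k$th singular value. Positive constants $c,C$ may change between lines, and w.h.p.\ means with probability $1-O(n^{-c})$. If $X=0$, all steps and terms involving $\beta$ or $X$ are omitted.

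\section{Parameter estimation}\label{sec:est}

The ties between $\cS$ and $\cS^c$ cannot reveal whether the positions in $\cS$ have been stretched and the others shrunk. Only the small block $\cS\times\cS$ fixes this scale, so our first estimator gives that block extra weight. Define
\[
\psi^2=e^{2M_1-M_2}nk,\qquad d_\ell=n_\ell e^{-M_2},\qquad
\omega_S=\max\bigl\{r_S,\ \|X_{[1]}\|_\F^2/\|X_{[2]}\|_\F^2\bigr\}.
\]
Note that $\psi\le\psi_n$ and $\omega_S\le1$. Let $\lambda_\ell=C_0\sqrt{d_\ell}$, where $C_0$ is a large absolute constant.

\begin{algo}[Convex fitting and completion]\label{alg:1}\leavevmode
\begin{enumerate}
\item For $\ell=1,2$, take the graph $\bar B$ induced on $\cV_\ell$ and delete all edges at nodes of degree above $2d_\ell$. Let $T_\ell$ be the $\cV_\ell\times\cS$ block of the result.
\item Let $(\widehat\Lambda_1,\widehat\Lambda_2,\widehat\beta)$ minimize $\omega_S^{-1}g_1(Y_1,\beta')+g_2(Y_2,\beta')$ subject to all entries of $Y_\ell+\beta'X_{[\ell]}$ lying in $[-M_1,M_1]$, where
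\[
g_\ell(Y,\beta')=\sum_{i\in\cV_\ell,\,j\in\cS}\log\bigl(1+e^{Y_{ij}+\beta'X_{ij}}\bigr)-\langle T_\ell,Y\rangle-\beta'\langle\bar B_{[\ell]},X_{[\ell]}\rangle+\lambda_\ell\|Y\|_*.
\]
\item Over $h\in\R^n$ and $Q\in\R^{n\times m}$ with $Q1_m=1_n$, let $(\widehat Q,\widehat h)$ minimize
\[
\|\widehat\Lambda_2-Q\widehat\Lambda_1-h1_m^\top\|_\F+\sqrt{\omega_S}\,\psi\|Q\|_\op .
\]
\item Form $\widehat\Lambda=\widehat Q\widehat\Lambda_2^\top+\widehat h1_n^\top$. Overwrite its columns in $\cS$ by $\widehat\Lambda_2$, and its $\cS\times\cS^c$ block by the corresponding block of $\widehat\Lambda_2^\top$. Return $\widehat\Theta=\widehat\Lambda+\widehat\beta X$ and $\widehat G=J_n\widehat\Lambda J_n$.
\end{enumerate}
\end{algo}

The second estimator is designed for networks whose edge probabilities share a common order.

\begin{setting}[Bounded parameters]\label{set:b}
The numbers $k$ and $b\ge1$ are fixed, and $\rho\in(0,1]$ may depend on $n$. We have $\alpha_i=\frac12\log\rho+a_i$. With $\theta_i=(a_i,z_i)$, the quantities $\|\theta_i\|$, $|\beta|$ and $|X_{ij}|$ are at most $b$.
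\end{setting}

In this setting \eqref{eq:class} holds with $M_1=\log(1/\rho)+4b^2$ and $M_2=\log(1/\rho)-4b^2$. Write $\Theta(\theta,\beta)$ for the log-odds matrix, and let $\mathbb B\subset\R^{k+1}$ be the ball of radius $6b^2$ about zero.

We convert an estimate $Y$ of $\Lambda_{[2]}$ into node parameters by a moment map $\Phi$. Given vectors $v_j\in\R^k$, $j\in\cS$, with sum zero, put
\[
u_i=\frac1m\sum_{j\in\cS}Y_{ij}-\log\rho,\qquad y_i=\frac1m\sum_{j\in\cS}Y_{ij}v_j,\qquad
\Gamma=\frac1{2m}\sum_{i\in\cS}(y_iv_i^\top+v_iy_i^\top).
\]
Let $\bar u$ and $\bar y$ be the averages over $\cS$. Then $\Phi_i(Y)$ is the projection onto $\mathbb B$ of
\[
\Phi_i^0(Y)=\bigl(u_i-\bar u/2,\ \Gamma^{-1/2}(y_i-\bar y)\bigr).
\]
Finally, for $j\ge2$ let $\cN_j$ be the set of $i\notin\{1,j\}$ for which the pair $(i,j)$ is observed, and let $m_j=|\cN_j|$. Thus $m_j=m-1$ for $j\notin\cS$, and $m_j=n-2$ for $j\in\cS$.

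\begin{algo}[Correction and refitting]\label{alg:2}\leavevmode
\begin{enumerate}
\item Run Steps 1--2 of Algorithm~\ref{alg:1}. Let $V_0\in\R^{m\times k}$ minimize $\|V_0V_0^\top-J_m\widehat\Lambda_1J_m\|_\F$. Project its rows onto the ball of radius $2b$ and then center them. Use the rows $v_j$ of the resulting matrix $V$ in $\Phi$.
\item Let $\tilde\theta=\Phi(Y)$, where $Y$ takes its rows in $\cS$ from $\widehat\Lambda_1$ and its other rows from $\widehat\Lambda_2$. Let $\tilde\beta$ be $\widehat\beta$ clipped to $[-b,b]$, and let $\tilde\Theta=\Theta(\tilde\theta,\tilde\beta)$.
\item For $(i,j)\in[n]\times\cS$ put $N_{ij}=\{\bar B_{ij}-\sigma(\tilde\Theta_{ij})\}/\sigma'(\tilde\Theta_{ij})$. Let $X^\perp=(I-\Pi_2)X_{[2]}(I-\Pi_1)$, where $\Pi_2$ and $\Pi_1$ project onto the column spaces of $\tilde W=[1_n,\tilde Z]$ and $\tilde W_S$. Let $\check\beta$ be $\tilde\beta+\langle N,X^\perp\rangle/\|X^\perp\|_\F^2$ clipped to $[-b,b]$, and let
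\[
\check\theta=\Phi\bigl(\tilde\Theta_{[2]}+N-\check\beta X_{[2]}\bigr).
\]
\item For $j\ge2$, let $\widehat\theta_j$ maximize over $t\in\mathbb B$ the logistic log-likelihood of $(A_{ij})_{i\in\cN_j}$ with log-odds $\log\rho+\check a_i+\check\beta X_{ij}+\check w_i^\top t$, where $\check w_i=(1,\check z_i)$. Put $\widehat\theta_1=\check\theta_1$ and return $\widehat\Theta=\Theta(\widehat\theta,\check\beta)$.
\end{enumerate}
\end{algo}

Every step of both algorithms is a convex program, an eigendecomposition or an explicit formula. If a step is undefined, all parameter estimates are set to zero.

\section{Theoretical results}\label{sec:theory}

\subsection{Error bounds conditional on a general neighborhood}\label{sec:general}

To estimate $\beta$, we must be able to tell the covariate apart from a low-rank matrix.

\begin{assumption}[Covariate]\label{as:X}
Either $X=0$, or $X_{[2]}\neq0$ and some matrix $H$ satisfies
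\[
\langle H,X_{[2]}\rangle=\|X_{[2]}\|_\F,\qquad\|H\|_\F\le K,\qquad\|H\|_\op\le1/(48\sqrt k).
\]
\end{assumption}

We have $\|X_{[2]}\|_\F^2\ge\|S(X)\|_\F^2/2$ and $\|X_{[2]}\|_\op\le\|S(X)\|_\op$. Hence $H=X_{[2]}/\|X_{[2]}\|_\F$ works, with $K=1$, once the stable rank $\|S(X)\|_\F^2/\|S(X)\|_\op^2$ exceeds a constant multiple of $k$. In \cite{W} it must exceed a multiple of $k/r_S^2$.

\begin{lemma}\label{lem:blocks}
Condition on $\cS$, and assume \eqref{eq:class} and Assumption~\ref{as:X}. With probability at least $1-2m^{-3}-Ce^{-cd_1}$,
\[
\|\widehat\Lambda_1-\Lambda_{[1]}\|_\F\le C\sqrt{\omega_S}\,\psi,\qquad
\|\widehat\Lambda_2-\Lambda_{[2]}\|_\F+|\widehat\beta-\beta|\,\|X_{[2]}\|_\F\le C\psi .
\]
The constants depend only on $K$.
\end{lemma}

The cost of passing to the hidden block depends on how well the neighbors span the latent space. We measure this by
\[
q_S=\sup\bigl\{\|x\|/\|x_S\|:\ x\ne0\text{ in the column space of }W\bigr\}.
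\]
Taking $x=1_n$ shows that $q_S^2\ge1/r_S$.

\begin{theorem}[General neighborhood]\label{thm:rate}
Under the conditions and with the probability of Lemma~\ref{lem:blocks}, Algorithm~\ref{alg:1} satisfies
\begin{gather*}
\|S(\widehat\Theta-\Theta)\|_\F^2\le C\psi^2,\qquad \|\widehat G-G\|_\F^2\le Cq_S^4\omega_S\psi^2,\\
\|\widehat\Theta-\Theta\|_\F^2\le C\bigl(q_S^4\omega_S+\|X\|_\F^2/\|X_{[2]}\|_\F^2\bigr)\psi^2 .
\end{gather*}
\end{theorem}

The theorem needs no lower bound on the size of $Z$. To compare it with \cite{W}, take $Z$ centered and let $\cZ$ be $Z$ centered separately on $\cS$ and on $\cS^c$. That paper uses the quantities
\[
\kappa'=\|\cZ\|_\op/\sigma_k(\cZ_S),\qquad\gamma_S=\min\{r_S,\kappa'^{-4}\},\qquad U_S=n^{-1/2}\Bigl\|Z\sum_{j\in\cS}z_j\Bigr\|.
\]
The last is its imbalance measure, and $U_S=O(\mathcal U_S)$ w.h.p.\ by \cite[Lemma 4]{W}.

\begin{lemma}\label{lem:q}
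If $r_S<1$, then $q_S\le r_S^{-1/2}+\kappa'+\kappa'^2U_S/(r_S\sqrt{1-r_S}\,\|\cZ\|_\op^2)$.
\end{lemma}

\begin{corollary}\label{cor:compare}
In each of the following cases, without the initialization assumption of \cite{W}, Algorithm~\ref{alg:1} satisfies w.h.p.\ $\|S(\widehat\Theta-\Theta)\|_\F^2\le C\psi^2$ and the stated bounds.
\begin{enumerate}
\item[(i)] Under the hypotheses of \cite[Theorem 2]{W},
\[
\|\widehat G-G\|_\F^2\le \frac{C\omega_S\psi^2}{\gamma_Sr_S},\qquad
\|\widehat\Theta-\Theta\|_\F^2\le C\Bigl(\frac{\omega_S}{\gamma_Sr_S}+\frac{\|X\|_\F^2}{\|S(X)\|_\F^2}\Bigr)\psi^2.
\]
\item[(ii)] Under the hypotheses that give \eqref{eq:old} in \cite[Theorem 3]{W},
\[
\|\widehat G-G\|_\F^2+\|\widehat\Theta-\Theta\|_\F^2\le Ck^2\omega_Sp_S^{-2}\psi^2 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (ii) removes the imbalance term from \eqref{eq:old} and multiplies the remaining term by $\omega_Sp_S^2\le p_S^2$. This factor has order $p_S^3$ when $X=0$, and also when $X$ is bounded and $\|X_{[2]}\|_\F^2\asymp nm$.
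\end{remark}

\subsection{The exact risk conditional on the neighborhood}\label{sec:exact}

We now work in Setting~\ref{set:b}. A node outside $\cS$ has on the order of
\[
d=m\rho
\]
observed edges, and $d$ is the only quantity that needs to be large.

\begin{assumption}[Regular neighborhood]\label{as:reg}
Assumption~\ref{as:X} holds, $W^\top W\succeq nI/K$ and $W_S^\top W_S\succeq mI/K$. Unless $X=0$, also $\|X_{[2]}\|_\F^2\ge nm/K$.
\end{assumption}

The mean position of the neighbors may differ from that of the network by a constant, so strong imbalance is allowed. Define
\[
\cI_j=\sum_{i\in\cN_j}P_{ij}(1-P_{ij})w_iw_i^\top,\qquad
\cR_S=2\sum_{i,j\ge2,\ i\ne j}w_i^\top\cI_j^{-1}w_i .
\]
As in the conditional results of \cite{W}, node 1 is left out of the loss:
\[
\mathcal L(\widehat\Theta,\Theta)=\sum_{i,j\ge2,\ i\ne j}(\widehat\Theta_{ij}-\Theta_{ij})^2.
\]
Let $\cB(\delta)$ be the set of $\theta'$ with $\theta_1'=\theta_1$ and $\max_j\|\theta_j'-\theta_j\|\le\delta$, and write $\Theta'=\Theta(\theta',\beta)$.

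\begin{theorem}[Exact conditional risk]\label{thm:exact}
Condition on $\cS$, and assume Setting~\ref{set:b} and Assumption~\ref{as:reg}. There are $C$ and $d_0$, depending only on $(k,b,K)$, such that for $d\ge d_0$ we have $\cR_S\asymp n^2/d$ and the following hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:2} satisfies $\bigl|\E\mathcal L(\widehat\Theta,\Theta)-\cR_S\bigr|\le Cd^{-1/4}\cR_S$.
\item[(ii)] Every estimator satisfies
\[
\sup_{\theta'\in\cB(d^{-1/4})}\E_{\theta'}\mathcal L(\widehat\Theta,\Theta')\ge(1-Cd^{-1/4})\cR_S.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
On $\cB(d^{-1/4})$ the assumptions hold with $b+1$ and $2K$, and $\cR_S$ varies by a factor $1+O(d^{-1/4})$. Algorithm~\ref{alg:2}, run with $b+1$, is therefore locally asymptotically minimax. The matrix $\cI_j$ is the information about $\theta_j$ when all other parameters are known. To first order, not knowing them costs nothing.
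\end{remark}

\subsection{The exact risk for a random neighborhood at any depth}\label{sec:random}

Fix $L\ge2$. Let $\cK$ be the set of nodes within distance $L-2$ of node 1, and let $\cS$ consist of node 1 and the nodes at distance exactly $L-1$. Run Algorithm~\ref{alg:2} on the \emph{reduced network} obtained by deleting $\cK\setminus\{1\}$, and put $\widehat\theta_i=0$ for the deleted nodes. When $L=2$ nothing is deleted.

\begin{assumption}[Population condition]\label{as:pop}
We have $W^\top W\succeq nI/K$. Either $X=0$, or $X=X'+X''$, where the entries of $X'$ and $X''$ are bounded by $K$, $\operatorname{rank}X'\le K$, $\|X''\|_\F\ge n/K$ and $\|X''\|_\op=o(n)$.
\end{assumption}

Put $\bar d=(n\rho)^L/n$, $\pi_i=(P^{L-1})_{1i}$ and
\[
\cR^{(L)}=2\sum_{j=1}^n\tr\Bigl[W^\top W\Bigl(\sum_{i=1}^n\pi_iP_{ij}w_iw_i^\top\Bigr)^{-1}\Bigr]\asymp\frac{n^2}{\bar d}.
\]
For $L=2$, the weight $\pi_iP_{ij}$ is the probability that $i$ is a common friend of 1 and $j$.

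\begin{lemma}\label{lem:layers}
Assume Setting~\ref{set:b}, Assumption~\ref{as:pop} and $n^{1/L}\ll n\rho\ll n^{1/(L-1)}$. Under every $\theta'\in\cB(\bar d^{-1/4})$, uniformly, the following hold with probability $1-O(n^{-2})$, where all quantities are evaluated at $\theta$.
\begin{enumerate}
\item[(i)] $|\cK|\le C(n\rho)^{L-2}$ and $m\asymp(n\rho)^{L-1}$.
\item[(ii)] The reduced network satisfies Assumption~\ref{as:reg} with a fixed constant.
\item[(iii)] $\cI_j=\sum_i\pi_iP_{ij}w_iw_i^\top+o(\bar d)$, uniformly over $j\notin\cK\cup\cS$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Random neighborhood]\label{thm:random}
Assume Setting~\ref{set:b} and Assumption~\ref{as:pop}, and consider estimators based on the view at depth $L$.
\begin{enumerate}
\item[(i)] If $n^{1/L}\ll n\rho\ll n^{1/(L-1)}$, the estimator above satisfies
\[
\E\|\widehat\Theta-\Theta\|_\F^2=(1+o(1))\,\cR^{(L)},
\]
and every estimator satisfies $\sup_{\theta'\in\cB(\bar d^{-1/4})}\E_{\theta'}\|\widehat\Theta-\Theta'\|_\F^2\ge(1-o(1))\cR^{(L)}$.
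\item[(ii)] If $n\rho=O(n^{1/L})$, every estimator satisfies $\sup_{\theta'\in\cB(1)}\E_{\theta'}\|\widehat\Theta-\Theta'\|_\F^2\ge cn^2$ for large $n$.
\end{enumerate}
\end{theorem}

For $L=2$, part (i) covers $n^{-1/2}\ll\rho\ll1$ and gives a risk of order $n/\rho^2$. Part (ii) shows that the lower end of this range cannot be moved.

\begin{example}[Two communities]
Let $X=0$ and $a_i=0$, and let half of the positions equal $1$ and half equal $-1$. Write $p_{\rm in}$ and $p_{\rm out}$ for the two edge probabilities. Suppose that $\rho\to0$, $m=o(n)$, $d\to\infty$, and a fixed fraction $f\in(0,1)$ of $\cS$ lies in the first community. Inverting $\cI_j$ in the basis $(1,\pm1)$ gives
\[
\cR_S\sim\frac{n^2}{2mf(1-f)}\Bigl(\frac1{p_{\rm in}}+\frac1{p_{\rm out}}\Bigr),\qquad
\cR^{(2)}=n\Bigl(\frac1{p_{\rm in}}+\frac1{p_{\rm out}}\Bigr)^2 .
\]
Imbalance thus multiplies the optimal risk by $1/\{4f(1-f)\}$. In this model $\mathcal U_S\gtrsim n\rho$, so \eqref{eq:oldcond} fails for every sequence $\rho\to0$.
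\end{example}

\section{Discussion}\label{sec:disc}

The bias in \eqref{eq:old} is not intrinsic to a local view. The algorithm of \cite{W} centers neighbors and non-neighbors separately, which excludes the true positions whenever $U_S\ne0$. The intrinsic quality of a view is given by $\cR_S$, which could serve as a criterion for choosing whom to survey.

Our upper bounds concern new estimators and do not sharpen the analysis of projected gradient descent. Algorithm~\ref{alg:1} is tuned with $k$, $M_1$ and $M_2$, and Algorithm~\ref{alg:2} with $k$, $b$ and $\rho$. We have not studied them numerically. Optimality is proved for $\Theta$ in Setting~\ref{set:b} only. The best dependence on growing $k$, on $M_1-M_2$, and on $q_S$ for nearly degenerate neighborhoods remains open.

\appendix
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
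\section*{Supplementary Materials}

In Sections A--C all probabilities are conditional on $\cS$. We abbreviate $q_S,r_S,\omega_S$ to $q,r,\omega$.

\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:blocks}}

We may assume $d_1\ge1$, since otherwise the claim is empty for large $C$.

\emph{The noise.} We use \cite[Theorem 2.1]{LLV} in the following form. Let a graph on $n'$ nodes have independent edges with probabilities at most $x/n'$. With probability at least $1-n'^{-3}$, whenever deleting the edges at a set of at most $10n'/x$ nodes leaves all degrees at most $2x$, the new adjacency matrix is within $C\sqrt x$ in operator norm of the expectation of the original one.

In Step 1 a node has degree above $2d_\ell$ with probability at most $e^{-d_\ell/3}$. By Markov's inequality, more than $10n_\ell/d_\ell$ nodes are trimmed with probability at most $d_\ell e^{-d_\ell/3}/10$. So the cited result applies with $x=d_\ell$.

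The matrix $P_{[\ell]}-\E\bar B_{[\ell]}$ is supported on the diagonal, the first row and the first column. Its operator norm is at most $1+2\sqrt{d_\ell}$. Since $X_{ii}=0$, its inner product with $X_{[\ell]}$ is at most $2\sqrt{d_\ell}\|X_{[\ell]}\|_\F$ in absolute value. By Hoeffding's inequality, $|\langle\bar B_{[\ell]}-\E\bar B_{[\ell]},X_{[\ell]}\rangle|\le\sqrt{d_\ell}\|X_{[\ell]}\|_\F$ except with probability $2e^{-d_\ell}$. Thus, with the stated probability, for $\ell=1,2$,
\begin{equation}\label{eq:noise}
\|T_\ell-P_{[\ell]}\|_\op\le\lambda_\ell/2,\qquad
|\langle\bar B_{[\ell]}-P_{[\ell]},X_{[\ell]}\rangle|\le\lambda_\ell\|X_{[\ell]}\|_\F .
\end{equation}

\emph{The basic inequality.} The truth is feasible. Take any feasible $(Y_1,Y_2,\beta')$ whose objective is no larger, and put
\[
D_\ell=Y_\ell-\Lambda_{[\ell]},\qquad \Delta_\ell=D_\ell+(\beta'-\beta)X_{[\ell]},\qquad t_\ell=|\beta'-\beta|\,\|X_{[\ell]}\|_\F.
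\]
Write $D_\ell=D'+D''$, where $D''$ is obtained by projecting off the row and column spaces of $\Lambda_{[\ell]}$. Then $\|\Lambda_{[\ell]}+D''\|_*=\|\Lambda_{[\ell]}\|_*+\|D''\|_*$, $\operatorname{rank}D'\le2(k+2)\le6k$ and $\|D'\|_\F\le\|D_\ell\|_\F$. Therefore
\[
\|Y_\ell\|_*-\|\Lambda_{[\ell]}\|_*\ge\|D_\ell\|_*-2\|D'\|_*\ge\|D_\ell\|_*-5\sqrt k\,(\|\Delta_\ell\|_\F+t_\ell).
\]
On $[-M_1,M_1]$ we have $\sigma'\ge\mu:=e^{-M_1}/4$. Taylor's formula and \eqref{eq:noise} give
\[
g_\ell(Y_\ell,\beta')-g_\ell(\Lambda_{[\ell]},\beta)\ge\frac\mu2\|\Delta_\ell\|_\F^2+\frac{\lambda_\ell}2\|D_\ell\|_*-\lambda_\ell\sqrt k\,(5\|\Delta_\ell\|_\F+6t_\ell).
\]
Let $x^2=\|\Delta_1\|_\F^2/\omega+\|\Delta_2\|_\F^2$. Add the two inequalities with weights $1/\omega$ and $1$. Since $\lambda_1\le\sqrt\omega\lambda_2$ and $t_1\le\sqrt\omega\,t_2$, we get
\[
\frac\mu2x^2+\frac{\lambda_2}2\|D_2\|_*\le\lambda_2\sqrt k\,(10x+12t_2).
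\]
Assumption~\ref{as:X} gives $t_2=|\langle H,\Delta_2-D_2\rangle|\le Kx+\|D_2\|_*/(48\sqrt k)$. Hence
\[
\frac\mu2x^2+\frac{\lambda_2}4\|D_2\|_*\le(10+12K)\lambda_2\sqrt k\,x.
\]
It follows in turn that $x\le C\lambda_2\sqrt k/\mu\le C\psi$, $\|D_2\|_*\le C\sqrt k\,x$ and $t_2\le C\psi$. Finally, $\|D_2\|_\F\le x+t_2$ and $\|D_1\|_\F\le\sqrt\omega(x+t_2)$. These bounds also show that the sublevel set is compact, so a minimizer exists. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The first bound follows from Lemma~\ref{lem:blocks} and the overwriting in Step 4. For the others, assume $q<\infty$, so that $W$ and $W_S$ have the same kernel. Put $Q=WW_S^+$, where $W_S^+$ is the pseudoinverse, and put $h=\alpha-Q\alpha_S$. Then $QW_S=W$ and $\|Q\|_\op=q$. In particular $Q1_m=1_n$, and direct substitution gives
\begin{equation}\label{eq:Q}
\Lambda=\Lambda_{[2]}Q^\top+1_nh^\top,\qquad \Lambda_{[2]}=Q\Lambda_{[1]}+h1_m^\top .
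\end{equation}
By Lemma~\ref{lem:blocks} and $q\sqrt\omega\ge1$, the objective of Step 3 at $(Q,h)$ is at most $Cq\sqrt\omega\,\psi$. Hence $\|\widehat Q\|_\op\le Cq$. Using Lemma~\ref{lem:blocks} again, the residual $R=\Lambda_{[2]}-\widehat Q\Lambda_{[1]}-\widehat h1_m^\top$ satisfies $\|R\|_\F\le Cq\sqrt\omega\,\psi$. By \eqref{eq:Q} and $Q1_m=\widehat Q1_m=1_n$,
\[
\Lambda-\widehat Q\Lambda_{[2]}^\top-\widehat h1_n^\top=RQ^\top+(1_n-\widehat Q1_m)h^\top=RQ^\top .
\]
Before overwriting, therefore,
\[
\|\widehat\Lambda-\Lambda\|_\F\le q\|R\|_\F+\|\widehat Q\|_\op\|\widehat\Lambda_2-\Lambda_{[2]}\|_\F\le Cq^2\sqrt\omega\,\psi.
\]
Overwriting adds at most $C\psi$. Multiplication by $J_n$ does not increase the norm, which gives the bound for $\widehat G$. Adding $|\widehat\beta-\beta|\|X\|_\F$ gives the bound for $\widehat\Theta$. \qed

\subsection{Proofs of Lemma~\ref{lem:q} and Corollary~\ref{cor:compare}}

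Let $\bar z$ be the mean position in $\cS$, and let $s=\sigma_k(\cZ_S)$. Since $Z$ is centered, $Z-1_n\bar z^\top=\cZ-1_{\cS^c}\bar z^\top/(1-r)$, where $1_{\cS^c}$ is the indicator vector of $\cS^c$. A vector in the column space of $W$ has the form $x=t1_n+(Z-1_n\bar z^\top)u$. It satisfies
\[
\|x_S\|^2\ge mt^2+s^2\|u\|^2,\qquad
\|x\|\le\sqrt n\,|t|+\bigl(\|\cZ\|_\op+\sqrt{n/(1-r)}\,\|\bar z\|\bigr)\|u\|.
\]
Also $U_S=r\sqrt n\,\|Z\bar z\|\ge r\sqrt n\,s\|\bar z\|$. These three inequalities prove the lemma.

For the corollary, the stable rank hypotheses of \cite{W} imply Assumption~\ref{as:X}. It remains to bound $q$ from above and $d_1$ from below.

(i) The hypotheses include $r\le1-c$ and $\|\cZ\|_\op^2\le nM_1/3$, together with
\[
\|\cZ\|_\op^2\ge C_1\gamma_S^{-1}r^{-1/2}\max\{e^{M_1}U_S,\ \sqrt{nk}\,e^{(3M_1-M_2)/2}\}.
\]
Since $\gamma_S\le\sqrt r/\kappa'^2$, the last term in Lemma~\ref{lem:q} is bounded. So $q^4\le C(r^{-2}+\kappa'^4)\le C/(\gamma_Sr)$. Since $\gamma_S\le r$ and $M_2\le M_1$, we also get $nr^3\ge ce^{2M_1}/M_1^2\ge ce^{3M_1/2}$. Hence $d_1\ge n^{1/3}(nr^3)^{2/3}e^{-M_1}\ge cn^{1/3}$, and Theorem~\ref{thm:rate} holds w.h.p.

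(ii) By Assumption 6 and Lemma 4 of \cite{W}, w.h.p.\ $\kappa'^2\le Ck/p_S$, $\|\cZ\|_\op^2\ge cn/k$, $r\ge cp_S$ and $U_S\le C\mathcal U_S$. There $p_S$ is bounded away from one, so $r\le1-c$ w.h.p. Condition \eqref{eq:oldcond} gives $\mathcal U_S\le Cnp_S^{5/2}k^{-3}$ and $p_Se^{-M_2}\ge cn^{-1/2}$. Thus $q^2\le Ck/p_S$ and $d_1\ge c\sqrt n$. Finally, the hypothesis $\|X\|_\F^2/\|S(X)\|_\F^2\le C/p_S$ bounds the covariate term by $C\omega/p_S^2$. \qed

\section{Proof of Theorem~\ref{thm:exact}(i)}

Constants now depend on $(k,b,K)$, and $d$ is large. Note that $d\le m\le n$.

\subsection{Preliminaries}

Replace $(a_i,z_i)$ by $(a_i+\bar z^\top z_i-\|\bar z\|^2/2,\ z_i-\bar z)$, where $\bar z$ is the mean position in $\cS$. This leaves $\Theta$ and $\cR_S$ unchanged and preserves Assumption~\ref{as:reg} up to constants. So we may assume
\[
\sum_{i\in\cS}z_i=0,\qquad\|z_i\|\le2b,\qquad\|\theta_i\|\le5b^2.
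\]
In particular, the unit ball about $\theta_i$ lies in $\mathbb B$.

All true and fitted log-odds below equal $\log\rho+O(1)$. In that range $\sigma\asymp\sigma'\asymp\rho$ and $|\sigma''|\le\sigma'$. The eigenvalues of $\cI_j$ therefore have order $\rho m_j$, and
\[
\cR_S\asymp n\sum_{j\ge2}(\rho m_j)^{-1}\asymp n^2/d.
\]
Put $E=\bar B-\E\bar B$, $\eta=d^{-3/4}$ and
\[
\av(x_i)=\frac1n\sum_{i\in[n]}x_i+\frac1m\sum_{i\in\cS}x_i .
\]
For nonnegative $x_i$, the average over any $\cN_j$ is at most $C\av(x_i)$.

Consider a sum over $M\ge1/\rho$ pairs with deterministic coefficients $|c_{ij}|\le C/(M\rho)$. For each fixed $p\ge2$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\E\Bigl|\sum c_{ij}E_{ij}\Bigr|^p\le C\{(M\rho)^{-p/2}+(M\rho)^{1-p}\}\le C(M\rho)^{-p/2}.
\end{equation}
The next lemma handles coefficients that depend on the pilot estimate.

\begin{lemma}\label{lem:unif}
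Fix $\ell$ and a deterministic set $\mathcal T\subset[-C,C]^{n'}$ with $n'\le Cn_\ell$. Let $F:\mathcal T\to\R^{\cV_\ell\times\cS}$ be deterministic and $C$-Lipschitz in the entrywise maximum norms. Suppose that $|F_{ij}(\tau)|\le C$ and $\|F(\tau)\|_\F^2\le Cn_\ell m/d$. Then, with probability at least $1-2e^{-n_\ell}$,
\[
\sup_{\tau\in\mathcal T}\ \frac1{n_\ell d}\sum_{i\in\cV_\ell}\Bigl|\sum_{j\in\cS}E_{ij}F_{ij}(\tau)\Bigr|\le C'\frac{\log d}d .
\]
\end{lemma}

\begin{proof}
The set $\mathcal T$ has a $1/d$-net with at most $e^{Cn_\ell\log d}$ points. Fix a net point and signs $s_i$. Grouped by unordered pairs, $\sum s_iE_{ij}F_{ij}(\tau)$ has independent bounded terms, and its variance is at most $C\rho n_\ell m/d=Cn_\ell$. By Bernstein's inequality it exceeds $C'n_\ell\log d$ with probability at most $e^{-cC'n_\ell\log d}$. Take a union bound over the net and the $2^{n_\ell}$ sign vectors. Moving off the net changes the sum by at most $(C/d)\sum|E_{ij}|$. By Chernoff's bound this is at most $Cn_\ell$, except with probability $e^{-n_\ell}$.
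\end{proof}

\subsection{The pilot estimate}

Here $\psi^2\asymp nm/d$ and $\omega\asymp m/n$. By Lemma~\ref{lem:blocks}, with probability at least $1-Cd^{-2}$,
\begin{equation}\label{eq:conv}
\|\widehat\Lambda_\ell-\Lambda_{[\ell]}\|_\F^2\le Cn_\ell m/d\quad(\ell=1,2),\qquad|\tilde\beta-\beta|^2\le C/d .
\end{equation}
We work on the event constructed in the proof of that lemma.

Since $J_m\Lambda_{[1]}J_m=Z_SZ_S^\top$, we have $\|V_0V_0^\top-Z_SZ_S^\top\|_\F^2\le Cm^2/d$. By \cite[Lemma 5.4]{Tu},
\[
\min_{O\text{ orthogonal}}\|V_0O-Z_S\|_\F^2\le\frac{\|V_0V_0^\top-Z_SZ_S^\top\|_\F^2}{2(\sqrt2-1)\sigma_k(Z_S)^2}\le\frac{Cm}d .
\]
Projecting and centering the rows do not increase this distance. Replacing $V$ by $VO$ rotates all estimated positions and leaves all estimated log-odds unchanged. We may therefore assume that $O=I$ minimizes $\|VO-Z_S\|_\F$. Then $\|V-Z_S\|_\F^2\le Cm/d$, and $\Sigma_V=V^\top Z_S/m$ is symmetric. It is within $Cd^{-1/2}$ of $\Sigma=Z_S^\top Z_S/m\succeq cI$. Put $\Omega=\operatorname{diag}(1,\Sigma^{-1})$.

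\begin{lemma}\label{lem:phi}
For $Y\in\R^{n\times m}$ let
\[
\varepsilon_i=\frac1m\sum_{j\in\cS}(Y_{ij}-\Lambda_{ij})(1,v_j),\qquad
\zeta=\Bigl\|\frac1m\sum_{i\in\cS}\varepsilon_i(1,v_i)^\top\Bigr\|_\op.
\]
If $\zeta$ is below a small constant, then
\[
\|\Phi_i^0(Y)-\theta_i-\Omega\varepsilon_i\|\le C\zeta+C(\zeta+d^{-1/2})\|\varepsilon_i\|.
\]
\end{lemma}

\begin{proof}
Write $\varepsilon_i=(\varepsilon_i^0,\varepsilon_i')$. Its average over $\cS$ is $O(\zeta)$. Since both $v_j$ and $z_j$ sum to zero over $\cS$,
\[
u_i-\bar u/2=a_i+\varepsilon_i^0+O(\zeta),\qquad y_i-\bar y=\Sigma_Vz_i+\varepsilon_i'+O(\zeta),\qquad\Gamma=\Sigma_V^2+O(\zeta).
\]
As $\Sigma_V\succeq cI$, we get $\Gamma^{-1/2}=\Sigma_V^{-1}+O(\zeta)=\Sigma^{-1}+O(\zeta+d^{-1/2})$. Substitution proves the claim.
\end{proof}

For the matrix $Y$ of Step 2, \eqref{eq:conv} gives $\av\|\varepsilon_i\|^2\le C/d$ and $\zeta\le Cd^{-1/2}$. Hence
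\begin{equation}\label{eq:pilot}
\av\|\tilde\theta_i-\theta_i\|^2+|\tilde\beta-\beta|^2+\|V-Z_S\|_\F^2/m\le C/d .
\end{equation}

\subsection{The correction step}

Define the linear statistics $\xi_i=m^{-1}\sum_{j\in\cS}E_{ij}w_j/\sigma'(\Theta_{ij})$. We show that, on an event $\mathcal G$ of probability at least $1-Cd^{-2}$,
\begin{equation}\label{eq:corr}
\check\theta_i=\theta_i+\Omega\xi_i+e_i,\qquad |\check\beta-\beta|+\av\|e_i\|+\av\|\check\theta_i-\theta_i\|^2\le C\eta .
\end{equation}

By Taylor's formula, on $[n]\times\cS$,
\[
N_{ij}=\Theta_{ij}-\tilde\Theta_{ij}+\frac{E_{ij}}{\sigma'(\tilde\Theta_{ij})}+R_{ij},\qquad
|R_{ij}|\le C(\tilde\Theta_{ij}-\Theta_{ij})^2+C\mathbf 1\{i=j\text{ or }1\in\{i,j\}\}.
\]
By \eqref{eq:pilot} and $m\ge d$,
\begin{equation}\label{eq:R}
\av\Bigl(\frac1m\sum_{j\in\cS}|R_{ij}|\Bigr)\le C/d .
\end{equation}
Let $\mathcal T$ be the deterministic set of all $\tau=(\tilde\theta,\tilde\beta,V)$ that satisfy \eqref{eq:pilot}, $\tilde\theta_i\in\mathbb B$, $|\tilde\beta|\le b$ and $\|v_j\|\le4b$. It contains $\tau_0=(\theta,\beta,Z_S)$.

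\emph{The coefficient.} On $\mathcal T$, the matrices $\tilde W^\top\tilde W/n$ and $\tilde W_S^\top\tilde W_S/m$ have bounded inverses. So the entries of $n_\ell\Pi_\ell$, and hence those of $X^\perp$, are bounded Lipschitz functions of $\tau$. Also $\|\Pi_\ell(\tau)-\Pi_\ell(\tau_0)\|_\op\le Cd^{-1/2}$.

The matrix $X_{[2]}-X^\perp$ has rank at most $4k$ and Frobenius norm at most $\|X_{[2]}\|_\F$. Pairing with $H$ gives $\|X_{[2]}\|_\F\le K\|X^\perp\|_\F+\|X_{[2]}\|_\F/24$. Thus $\|X^\perp\|_\F^2\ge cnm$.

Since $\tilde W^\top X^\perp=0$ and $X^\perp\tilde W_S=0$,
\[
\langle(\Theta-\tilde\Theta)_{[2]},X^\perp\rangle=(\beta-\tilde\beta)\|X^\perp\|_\F^2+\langle(Z-\tilde Z)(Z_S-\tilde Z_S)^\top,X^\perp\rangle .
\]
The last term is $O(nm/d)$ by \eqref{eq:pilot}, and so is $\langle R,X^\perp\rangle$ by \eqref{eq:R}. With $f_{ij}(\tau)=\rho X^\perp_{ij}/\sigma'(\tilde\Theta_{ij})$, we obtain
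\[
|\check\beta-\beta|\le\frac Cd+\frac C{nd}\Bigl|\sum_{i,j}E_{ij}f_{ij}(\tau)\Bigr|.
\]
Lemma~\ref{lem:unif} applies to $F=f(\tau)-f(\tau_0)$ with $\ell=2$. By \eqref{eq:ros} with $M=nm$, the eighth moment of $(nd)^{-1}\sum E_{ij}f_{ij}(\tau_0)$ is at most $Cd^{-8}$. Its absolute value therefore exceeds $\eta$ with probability at most $Cd^{-2}$. This proves $|\check\beta-\beta|\le C\eta$.

\emph{The node parameters.} For the argument $Y$ of $\Phi$ in Step 3,
\[
Y_{ij}-\Lambda_{ij}=E_{ij}/\sigma'(\tilde\Theta_{ij})+R_{ij}+(\beta-\check\beta)X_{ij}.
\]
Apply Lemma~\ref{lem:unif}, for $\ell=1$ and $\ell=2$, to each coordinate of
\[
F_{ij}(\tau)=\rho\,(1,v_j)/\sigma'(\tilde\Theta_{ij})-\rho\,w_j/\sigma'(\Theta_{ij}).
\]
The Frobenius condition follows from \eqref{eq:pilot}. For $\ell=1$, this map depends on only $O(m)$ coordinates of $\tau$, as the lemma requires. Together with \eqref{eq:R}, we get $\av\|\varepsilon_i-\xi_i\|\le C\eta$.

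By \eqref{eq:ros} with $M=m$ and with $M=m^2$, the eighth moments of $\av\|\xi_i\|^2$ and of $\|m^{-1}\sum_{i\in\cS}\xi_iw_i^\top\|_\op$ are at most $Cd^{-8}$. So both quantities are at most $\eta$, except with probability $Cd^{-2}$. Let $\mathcal G$ be the intersection of all the events used so far. On $\mathcal G$, the Cauchy--Schwarz inequality and \eqref{eq:pilot} give
\[
\zeta\le\eta+C\sqrt{\eta/d}+C\eta\le C\eta.
\]
Lemma~\ref{lem:phi} then yields $\av\|\Phi_i^0(Y)-\theta_i-\Omega\xi_i\|\le C\eta$.

Projection onto $\mathbb B$ is 1-Lipschitz. It moves $\theta_i+\Omega\xi_i$ by at most $\|\Omega\xi_i\|\mathbf 1\{\|\Omega\xi_i\|>1\}\le\|\Omega\xi_i\|^2$. Thus $\av\|e_i\|\le C\eta$. Since $\check\theta_i-\theta_i$ is bounded, $\|\check\theta_i-\theta_i\|^2\le C\|\xi_i\|^2+C\|e_i\|$. This completes the proof of \eqref{eq:corr}.

\subsection{The refitting step}

For $j\ge2$ put $x_j=\cI_j^{-1}\sum_{i\in\cN_j}E_{ij}w_i$. Then $\E x_jx_j^\top=\cI_j^{-1}$, and $\E\|x_j\|^4\le Cd^{-2}$ by \eqref{eq:ros}. We show that
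\begin{equation}\label{eq:lin}
\sum_{j\ge2}\E\|\widehat\theta_j-\theta_j-x_j\|^2\le Cnd^{-3/2}.
\end{equation}

Let $l_j$ be the objective in Step 4. Its gradient at $\theta_j$ is $\cI_jx_j+g_j'+g_j''$, where
\begin{align*}
g_j'&=\sum_{i\in\cN_j}E_{ij}(\check w_i-w_i),\\
g_j''&=\sum_{i\in\cN_j}\Bigl[P_{ij}-\sigma\bigl(\Theta_{ij}+w_j^\top(\check\theta_i-\theta_i)+(\check\beta-\beta)X_{ij}\bigr)\Bigr]\check w_i .
\end{align*}
On $\mathcal G$, \eqref{eq:corr} implies that, for all $t\in\mathbb B$,
\[
-\nabla^2l_j(t)\succeq c\rho m_jI,\qquad\|\nabla^2l_j(t)+\cI_j\|_\op\le C\rho m_j(\sqrt\eta+\|t-\theta_j\|).
\]
If $\|x_j\|\le1$, then $\theta_j+x_j\in\mathbb B$. Strong concavity and the optimality of $\widehat\theta_j$ then give
\[
\|\widehat\theta_j-\theta_j-x_j\|\le C\|\nabla l_j(\theta_j+x_j)\|/(\rho m_j).
\]
In all cases the left side is at most $C+\|x_j\|$. Expanding the gradient about $\theta_j$, we conclude that on $\mathcal G$
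\begin{equation}\label{eq:node}
\|\widehat\theta_j-\theta_j-x_j\|^2\le C\Bigl[\min\Bigl\{1,\frac{\|g_j'\|^2}{(\rho m_j)^2}\Bigr\}+\frac{\|g_j''\|^2}{(\rho m_j)^2}+\eta\|x_j\|^2+\|x_j\|^4\Bigr].
\end{equation}
The last two terms have expectation at most $Cd^{-7/4}$.

\emph{The term $g_j''$.} By Taylor's formula and \eqref{eq:corr},
\[
\frac{g_j''}{\rho m_j}=-\frac1{\rho m_j}\sum_{i\in\cN_j}\sigma'(\Theta_{ij})w_iw_j^\top\Omega\xi_i+O(\eta).
\]
Each coordinate of the first term has the form in \eqref{eq:ros} with $M=m_jm$. Its second moment is therefore at most $Cd^{-2}$. Hence $\E[\mathbf 1_{\mathcal G}\|g_j''\|^2]/(\rho m_j)^2\le C\eta^2=Cd^{-3/2}$.

\emph{The term $g_j'$.} Write $E=E^a+E^b$, where $E^b$ is the adjacency matrix of the edges deleted in Algorithm~\ref{alg:1} for $\ell=2$. Split $g_j'=g_j^a+g_j^b$ accordingly. On $\mathcal G$, the proof of Lemma~\ref{lem:blocks} gives $\|E^a\|_\op^2\le Cn\rho$. Treating $j\notin\cS$ and $j\in\cS$ separately,
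\[
\sum_j\frac{\|g_j^a\|^2}{(\rho m_j)^2}\le Cn\rho\Bigl(\frac{\|\check W_S-W_S\|_\F^2}{(\rho m)^2}+\frac{\|\check W-W\|_\F^2}{(\rho n)^2}\Bigr)\le\frac{Cn\eta}d .
\]
An edge is deleted only if one of its endpoints has more than $2d_2-1$ other edges. This event is independent of the edge and has probability at most $2e^{-cd}$. So the expected number of deleted edges is at most $Cnde^{-cd}$. Using $\min\{1,x^2\}\le x$, we get
\[
\E\sum_j\min\{1,\|g_j^b\|^2/(\rho m_j)^2\}\le Cne^{-cd}.
\]

Off $\mathcal G$, the left side of \eqref{eq:node} is at most $C+C\|x_j\|^4$. This contributes at most $Cd^{-2}$ to its expectation. Summing all these bounds proves \eqref{eq:lin}.

\subsection{The risk}

For distinct $i,j\ge2$,
\[
\widehat\Theta_{ij}-\Theta_{ij}=w_j^\top(\widehat\theta_i-\theta_i)+w_i^\top(\widehat\theta_j-\theta_j)+(\widehat z_i-z_i)^\top(\widehat z_j-z_j)+(\check\beta-\beta)X_{ij}.
\]
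The squares of the third term sum to at most $n^2y^2$, where $y=n^{-1}\sum_{j\ge2}\|\widehat\theta_j-\theta_j\|^2$. Since $y\le C$,
\[
y^2\le\frac Cn\sum_{j\ge2}\bigl(\|x_j\|^4+\|\widehat\theta_j-\theta_j-x_j\|^2\bigr),
\]
and so $\E y^2\le Cd^{-3/2}$. Also $\E(\check\beta-\beta)^2\le Cd^{-3/2}$. With \eqref{eq:lin}, this shows that
\[
\E\sum_{i\ne j}\bigl(\widehat\Theta_{ij}-\Theta_{ij}-w_j^\top x_i-w_i^\top x_j\bigr)^2\le Cn^2d^{-3/2}.
\]
The vectors $x_i$ and $x_j$ share only the variable $E_{ij}$, so their covariance is $O(d^{-2})$. Hence
\[
\E\sum_{i\ne j}(w_j^\top x_i+w_i^\top x_j)^2=\cR_S+O(n^2/d^2).
\]
By the Cauchy--Schwarz inequality, $\E\mathcal L(\widehat\Theta,\Theta)=\cR_S+O(n^2d^{-5/4})$. \qed

\section{Proof of Theorem~\ref{thm:exact}(ii)}

Fix a nonzero smooth function $\phi$ supported in the unit ball of $\R^{k+1}$. Put $\nu_{ij}=w_j^\top\cI_i^{-1}w_j+w_i^\top\cI_j^{-1}w_i$. The tilts $\chi_l$ in the next lemma are needed in Section D.

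\begin{lemma}\label{lem:vt}
Let $0<\delta\le1$. Let $\theta_l'$, $l\ge2$, be independent with densities proportional to $\phi((t-\theta_l)/\delta)^2e^{\chi_l(t)}$, where each $\chi_l$ is smooth. Generate $\bar B$ from $\theta'$. Let $i,j\ge2$ be distinct, and suppose that $\|\nabla\chi_i\|,\|\nabla\chi_j\|\le C$ on the supports. Then every estimator satisfies
\[
\E(\widehat\Theta_{ij}-\Theta'_{ij})^2\ge c/(\rho m_j+\delta^{-2}).
\]
If Assumption~\ref{as:reg} holds and $d\ge d_0$, then also
\[
\E(\widehat\Theta_{ij}-\Theta'_{ij})^2\ge\{1-C\delta-C/(d\delta^2)\}\nu_{ij}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the gradient in $\theta'$ of the log joint density. Let $u$ be a fixed direction whose only nonzero blocks are $u_i$ and $u_j$. Integration by parts gives $\E[(\widehat\Theta_{ij}-\Theta'_{ij})u^\top s]=\E\,u^\top\nabla\Theta'_{ij}$. Hence
\begin{equation}\label{eq:vt}
\E(\widehat\Theta_{ij}-\Theta'_{ij})^2\ge\frac{\{\E(u_i^\top w_j'+u_j^\top w_i')\}^2}{\E(u^\top s)^2}.
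\end{equation}
The score of the data has mean zero given $\theta'$, so it is uncorrelated with the score of the prior. The latter contributes $O(\|u\|^2/\delta^2)$ to the denominator. The two blocks share only the pair $(i,j)$, which gives a cross term $O(\rho\|u\|^2)$. Therefore
\[
\E(u^\top s)^2=\E\{u_i^\top\cI_i(\theta')u_i+u_j^\top\cI_j(\theta')u_j\}+O(\|u\|^2/\delta^2).
\]
The choice $u_i=0$, $u_j=(1,0,\dots,0)$ gives the first bound.

For the second, take $u_i=\cI_i^{-1}w_j$ and $u_j=\cI_j^{-1}w_i$. Then $\|u\|\asymp\nu_{ij}\le C/d$. We have $w_l'=w_l+O(\delta)$ and $\cI_l(\theta')\preceq(1+C\delta)\cI_l$. So the numerator of \eqref{eq:vt} is $(1+O(\delta))\nu_{ij}^2$, and the denominator is at most $\{1+C\delta+C/(d\delta^2)\}\nu_{ij}$.
\end{proof}

Take $\chi_l=0$ and $\delta=d^{-1/4}$, and sum the second bound over pairs. Since $\sum_{i\ne j}\nu_{ij}=\cR_S$ and the maximal risk is at least the Bayes risk, part (ii) follows. \qed

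\section{Proofs for Section~\ref{sec:random}}

\subsection{Proof of Lemma~\ref{lem:layers}}

Put $p=(n\rho)^{L-1}/n$, so that $\rho\le p\to0$ and $\pi_i\asymp p$. Edge probabilities under $\theta'$ are $(1+o(1))P_{ij}$. Call the nodes at distance $s$ from node 1 layer $s$.

We claim the following for $1\le s\le L-1$, with probability $1-O(n^{-2})$. The layers before $s$ contain $O((n\rho)^{s-1})$ nodes. Given these layers, the other nodes $i$ enter layer $s$ independently, with probabilities $(1+o(1))(P^s)_{1i}$.

This is clear for $s=1$. Suppose that it holds for some $s\le L-2$. All entries of $P^s$ have the same order, the earlier layers contain $o(n)$ nodes, and $(n\rho)^s\ge n^{1/L}$. Bernstein's inequality and a union bound show that layer $s$ has size of order $(n\rho)^s$ and that, for all $j$,
\[
\sum_{i\in\text{layer }s}P_{ij}=(1+o(1))(P^{s+1})_{1j}=O(p).
\]
The edges from layer $s$ to unreached nodes have not yet been examined. As $p\to0$, an unreached node $j$ has such an edge with probability $(1+o(1))(P^{s+1})_{1j}$, independently over $j$. This proves the claim.

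Apply Bernstein's inequality once more at $s=L-1$. It gives $m\asymp np$ and $W_S^\top W_S\succeq cmI$. Since $1-P_{ij}\to1$, it also gives (iii). Deleting $o(n)$ nodes preserves the bound on $W^\top W$ and the conditions on $X''$, up to constants.

It remains to check the covariate in the reduced network. The columns of $X''$ have squared norm $O(n)$, so Bernstein's inequality gives $\|X''_{[2]}\|_\F^2\ge cnm$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tr}, a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $x$, whose mean has norm $\mu$, has norm at most $C(\mu+x\log n)$ with probability at least $1-n^{-2}$. Applied to the outer products of the selected columns, this gives
\[
\|X''_{[2]}\|_\op^2\le C(p\|X''\|_\op^2+n\log n)=o(nm).
\]
Since $\|X'_{[2]}\|_*\le C\sqrt{nm}$, it follows that $\langle X''_{[2]},X_{[2]}\rangle\ge cnm$. Hence $\|X_{[2]}\|_\F^2\ge cnm$. The matrix $H=X''_{[2]}\|X_{[2]}\|_\F/\langle X''_{[2]},X_{[2]}\rangle$ has $\|H\|_\F\le C$ and $\|H\|_\op=o(1)$, so Assumption~\ref{as:X} holds. \qed

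\subsection{Proof of Theorem~\ref{thm:random}}

Condition on $\cK$ and on all entries of $A$ with an endpoint in $\cK$. This determines $\cS$ and leaves the other edges independent with their model probabilities. The rest of the view is the matrix $\bar B$ of the reduced network.

\emph{The risk of the estimator.} On the event of Lemma~\ref{lem:layers}, Theorem~\ref{thm:exact}(i) applies with $d\asymp\bar d\to\infty$. Each summand of $\cR_S$ is $O(1/\bar d)$, and only $o(n^2)$ pairs meet $\cK\cup\cS$. So Lemma~\ref{lem:layers}(iii) gives
\begin{equation}\label{eq:RL}
\cR_S=(1+o(1))\sum_{i,j\notin\cK\cup\cS,\ i\ne j}\nu_{ij}=(1+o(1))\cR^{(L)}.
\end{equation}
All entries of $\widehat\Theta-\Theta$ are bounded. The diagonal and the rows and columns in $\cK$ therefore add $O(n(n\rho)^{L-2})=O(p^2n^2/\bar d)$ to the risk, and the exceptional event adds $O(1)$. Both amounts are $o(\cR^{(L)})$.

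\emph{The lower bounds.} Draw $\theta'$ from the prior of Lemma~\ref{lem:vt} with no tilt, and condition also on $(\theta'_i)_{i\in\cK}$. The likelihood of the conditioned edges factorizes over the nodes outside $\cK$. Their parameters are thus still independent, with tilts
\[
\chi_j=\sum_{i\in\cK}\bigl\{A_{ij}\Theta'_{ij}-\log(1+e^{\Theta'_{ij}})\bigr\}.
\]
A node $j\notin\cK\cup\cS$ has no edge to $\cK$, so $\|\nabla\chi_j\|\le C\rho|\cK|$.

For (i), take $\delta=\bar d^{-1/4}$. The event of Lemma~\ref{lem:layers} is determined by $(\cK,\cS)$ and has probability $1-o(1)$. On it, $\rho|\cK|=O(p)$. Sum the second bound of Lemma~\ref{lem:vt} over pairs outside $\cK\cup\cS$ and use \eqref{eq:RL}. The Bayes risk is at least $(1-o(1))\cR^{(L)}$.

For (ii), take $\delta=1$. Counting paths gives $\E|\cK\cup\cS|\le C(1+n\rho)^{L-1}$. Since $n\rho=O(n^{1/L})$, Markov's inequality shows that, with probability at least $1/2$, we have $|\cK\cup\cS|=o(n)$ and $\rho|\cK\cup\cS|\le C$. On this event, the first bound of Lemma~\ref{lem:vt} is at least a positive constant for every pair outside $\cK\cup\cS$. The Bayes risk is therefore at least $cn^2$. \qed

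\end{document}
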